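# A Trace Barrier for Least Squares Support Vector Machines with Radial Mercer Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines when a least squares support vector machine (LS-SVM) with a radial Mercer kernel can separate two centered Gaussian classes, for a sample size proportional to the dimension $p$. Let $T$ and $S$ be the trace and the squared Frobenius norm of the difference of the covariances. For whitened data with $|T|=p^{\beta+o(1)}$, $0<\beta<1/2$, the trace difference is useless on its own, yet it hides the difference in shape. With the kernel, the penalty and the decision threshold all tuned optimally, the transition to vanishing error occurs at $S\asymp|T|\sqrt p\,\log\log p/\log p$. For kernels that are positive definite in every dimension, it occurs at an explicit constant times $|T|\sqrt{p/\log p}$. In contrast, one fixed indefinite cubic kernel with a growing penalty succeeds whenever $S\ge p^{1/2+\delta}$. Mercer's condition can thus cost a factor of almost $\sqrt p$ in the required separation.

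## I. Introduction

The LS-SVM [2] is a kernel classifier trained by solving one linear system. Building on the expansions of kernel matrices in [3], [4], Liao and Couillet [1] computed its error on a two-class Gaussian mixture when the sample size $n$ and the dimension $p$ grow together. They use a radial kernel $f(\|\mathbf x-\mathbf x'\|^2/p)$ with $f$ fixed and smooth, and a penalty $\gamma=O(1)$. The covariances enter their signal through
$$T=\operatorname{tr}(\mathbf C_+-\mathbf C_-),\qquad S=\operatorname{tr}\big((\mathbf C_+-\mathbf C_-)^2\big),$$
which matter at the scales $|T|\asymp\sqrt p$ and $S\asymp p$. They expect more elaborate kernels and other scalings of $\gamma$ to improve the constants only, and not the rates [1, Remark 3 and Sec. V].

Later works reached the scale $S\asymp\sqrt p$ in clustering with inner-product kernels [5]–[7]. It is noted in [7] that this scale had been obtained only in special situations, for instance when $T=o(\sqrt p)$. Cohen-Steiner and de Vitis [8] cluster by covariance with an indefinite radial kernel on normalized data, and leave open what positive kernels can do. Differences in scale are known to mask differences in mean for particular distance-based rules [9], [10]. The lower bounds of [11], [12] show that kernel methods behave like low-degree or linear ones in high dimension. Such approximations do not settle the present problem, because a vanishingly small part of the decision function can decide its sign.

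In this article, we optimize over all radial Mercer kernels, with arbitrary dependence on $p$, and over all penalties. Our main finding is that a trace difference far below $\sqrt p$ creates a barrier for all of them, which we locate with matching upper and lower bounds. It follows that, over the models allowed in [1], no radial Mercer kernel lowers the exponent in $S\asymp p$. Neither does any fixed smooth kernel with $\gamma=O(1)$. An indefinite kernel combined with a growing penalty lowers it to any value above $1/2$.

Section II states the problem and Section III the results. Section IV gives an example and discusses the mechanism, and Section V concludes. The proofs are in the Supplementary Material.

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, and $\mathbf P=\mathbf I_n-\mathbf 1\mathbf 1^{\sf T}/n$. Positive constants $c,C$ do not depend on $p$ and may change from line to line. "Whp" means with probability tending to one. We write $G$ for a standard Gaussian variable, $\varphi$ for its density, and $\|F\|_\varphi^2=\mathbb E F(G)^2$.

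## II. Problem statement

Consider independent training points $\mathbf X=[\mathbf x_1,\dots,\mathbf x_n]$ with labels $\mathbf y\in\{\pm1\}^n$, half of each sign. Let $\mathbf K=\{f(\|\mathbf x_i-\mathbf x_j\|^2/p)\}_{i,j}$. The LS-SVM with penalty $\gamma>0$ is defined by
$$\Big(\mathbf K+\frac n\gamma\mathbf I\Big)\boldsymbol\alpha+b\mathbf 1=\mathbf y,\quad \mathbf 1^{\sf T}\boldsymbol\alpha=0,\quad g(\mathbf x)=\sum_i\alpha_if\Big(\frac{\|\mathbf x-\mathbf x_i\|^2}p\Big)+b.\tag{1}$$
Thus $\boldsymbol\alpha$ solves $(\mathbf{PKP}+\frac n\gamma\mathbf I)\boldsymbol\alpha=\mathbf y$ in $\mathbf 1^\perp$. We set $g=0$ if this system is singular.

Let $\mathbf x^+,\mathbf x^-$ be independent test points from the two classes. We grant the classifier its best threshold and put
$$R(f,\gamma)=\inf_\xi\ \tfrac12\big[{\rm P}(g(\mathbf x^-)\ge\xi)+{\rm P}(g(\mathbf x^+)<\xi)\big],$$
where $\xi$ ranges over all measurable functions of the training set.

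Let $\mathcal M_p$ be the set of continuous $f$ for which $f(\|\mathbf x-\mathbf x'\|^2/p)$ is a positive semidefinite kernel on $\mathbb R^p$, and let $\mathcal M_\infty=\bigcap_p\mathcal M_p$. By Schoenberg's theorem [13], $\mathcal M_\infty$ consists of the mixtures $f(d)=\int e^{-\lambda d}\nu({\rm d}\lambda)$, with $\nu$ a finite measure on $[0,\infty)$. It contains the Gaussian, Laplace and Matérn kernels at every bandwidth. Our object of study is
$$R^*(\mathcal M)=\inf_{f\in\mathcal M,\ \gamma>0}R(f,\gamma).$$
The infimum is taken separately for each $p$, so $f$ and $\gamma$ may depend on the true covariances.

## III. Main results

### A. Model and assumptions

**Assumption 1 (Growth Rate).** As $n\to\infty$, $p/n\to\bar c_0\in(0,\infty)$. A point with label $y$ has law $\mathcal N(\mathbf 0,\mathbf C_y)$, where $\mathbf C_\pm=\mathbf I_p\pm\boldsymbol\Delta$ are positive definite and $T=O(\sqrt p)$.

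This is the model of [1] for balanced, centered classes whose mixture has identity covariance. The normalized squared distances concentrate at $\tau=2$.

**Assumption 2 (Small Trace Difference).** For a fixed $\beta\in(0,1/2)$,
$$|T|=p^{\beta+o(1)},\qquad \rho\triangleq\frac{S}{|T|\sqrt p}=O(1).$$

The bound on $\rho$ focuses attention on the range that contains both transitions below.

### B. Limits of Mercer kernels

**Theorem 1 (Mercer Kernels in Every Dimension).** *Let Assumptions 1 and 2 hold, and set*
$$\zeta_\beta=\begin{cases}\sqrt\beta,&\beta\le1/4,\\ 1-\sqrt{1/2-\beta},&\beta>1/4.\end{cases}$$

*(i) If $\liminf\rho\sqrt{\log p}>\sqrt3/\zeta_\beta$, then $R^*(\mathcal M_\infty)\to0$. A Gaussian kernel $e^{-d/(2\sigma^2)}$ with $\sigma^2\asymp(p\log p)^{-1/2}$ suffices.*

*(ii) If $\limsup\rho\sqrt{\log p}<\sqrt3/\zeta_\beta$, then $\liminf R^*(\mathcal M_\infty)\ge1/8$.*

Kernels that are positive definite only in the ambient dimension do strictly better.

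**Theorem 2 (Mercer Kernels on $\mathbb R^p$).** *Under Assumptions 1 and 2,*
$$R^*(\mathcal M_p)\to0\quad\Longleftrightarrow\quad\frac{\rho\log p}{\log\log p}\to\infty.$$
*If this ratio tends to zero, then $\liminf R^*(\mathcal M_p)\ge1/8$. In that case, also $\liminf R(f,\gamma)\ge1/8$ for $\gamma=O(1)$ and every fixed Borel $f$ that is three times differentiable near $2$, whether positive definite or not.*

### C. Crossing the barrier

**Theorem 3 (Indefinite Kernel, Growing Penalty).** *Let Assumption 1 hold and let $f(d)=d(d-2)^2$. If $\gamma\le p^{3/2-\delta}$ for some $\delta>0$ and $\gamma S/p^2\to\infty$, then the error of the rule $\operatorname{sign}g(\mathbf x)$ tends to zero.*

**Remark 1 (Significance of $\gamma$).** This kernel is nonnegative and smooth, so it is admissible in [1]. By Theorems 2 and 3, changing $\gamma$ alone changes the power of $p$ at which it separates the classes. When rates are measured by $S$, the choice $\gamma=O(1)$ is therefore not rate-optimal.

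## IV. Special cases and further discussions

### A. An explicit example

Let $p$ be even, $\mathbf J=\operatorname{diag}(\mathbf I_{p/2},-\mathbf I_{p/2})$ and $0<\delta<1/4$. Take
$$\mathbf C_\pm=\mathbf I_p\pm\tfrac12p^{-\delta}\big(\mathbf J+p^{-1/2}\mathbf I_p\big).$$
Then $T=p^{1/2-\delta}$, $S\sim p^{1-2\delta}$ and $\rho\sim p^{-\delta}$. Every radial Mercer kernel has error at least $1/8-o(1)$, whatever the penalty. The cubic kernel with $\gamma=p^{5/4+\delta}$ has vanishing error.

If the term $p^{-1/2}\mathbf I_p$ is deleted, a Gaussian kernel has vanishing error (see the end of Appendix C). The failure is therefore caused by a perturbation of operator norm $o(p^{-1/2})$.

### B. Origin of the barrier

The following heuristic guides the proofs. Assume $T>0$ and define
$$\kappa^2=6p+2\operatorname{tr}\boldsymbol\Delta^2,\quad t=\frac{\operatorname{tr}\boldsymbol\Delta}\kappa,\quad s=\frac{2\operatorname{tr}\boldsymbol\Delta^2}{\kappa^2},$$
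$$a(\mathbf x)=\frac{\|\mathbf x\|^2-p}\kappa,\qquad u(\mathbf x,\mathbf x')=\frac{\|\mathbf x-\mathbf x'\|^2-2p}\kappa.\tag{2}$$
Given a test point $\mathbf x$ with label $y$, the variable $u(\mathbf x,\mathbf x_i)$ is close to $\mathcal N(a+y_it,\,1+2y_iys)$. For $\boldsymbol\alpha\propto\mathbf y$, the conditional mean of $g(\mathbf x)-b$ is then roughly proportional to
$$Q'(a)+y\frac stQ''(a)\approx Q'\Big(a+y\frac st\Big),$$
where $Q$ is a Gaussian smoothing of the kernel.

The label thus acts like a shift of $a(\mathbf x)$ by $s/t\sim\rho/\sqrt6$, while $a(\mathbf x)$ itself fluctuates at order one. To escape, $Q'$ must vary on the scale $\rho$, and sampling noise limits how fast it can vary. An exponential can have rate at most $\zeta_\beta\sqrt{2\log p}$. A general $Q$ is effectively a polynomial of degree $O(\log p/\log\log p)$.

**Remark 2 (The Two Branches of $\zeta_\beta$).** The change at $\beta=1/4$ reflects the known passage from Gaussian to extreme-value fluctuations in sums of random exponentials [14]. Biroli and Mézard [15] used this phenomenon to study high-dimensional kernel density estimation.

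## V. Concluding remarks

Under Assumptions 1 and 2, tuning a radial Mercer kernel and its penalty improves on the scale $S\asymp|T|\sqrt p$ by logarithmic factors only, and we have identified those factors. Dropping positive definiteness and letting $\gamma$ grow gains a power of $p$.

We do not claim that the constant $1/8$ is optimal. The lower bounds concern radial kernels applied to the given data, with $f$ and $\gamma$ chosen independently of the training sample. They do not cover a preliminary projection onto a sphere as in [8]. A general mixture covariance remains to be studied.

---

# Supplementary Material

Appendix A treats weights $\boldsymbol\alpha$ that are nearly proportional to $\mathbf y$. Appendix B reduces the lower bounds to that case. Appendices C–E prove the theorems.

## Appendix A. Decision functions with flat weights

By exchanging the classes we may assume $T\ge0$. We use the notation (2). Assumption 2 gives $t=p^{\beta-1/2+o(1)}$ and $s/t\sim\rho/\sqrt6$. It also gives an $\epsilon_0>0$ such that
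$$T\le p^{1/2-4\epsilon_0},\qquad S\le p^{1-4\epsilon_0}.\tag{3}$$
Lemmas 1 and 2 use only Assumption 1 and (3).

Fix $A\ge1$ and put $W=(\log p)^{2/3}$. Then $e^{CW}=p^{o(1)}$, while $e^{-cW^2}$ decays faster than any power of $p$. A point $\mathbf x$ with label $y$ is *typical* if
$$|a(\mathbf x)|\le A,\quad|\mathbf x^{\sf T}\boldsymbol\Delta\mathbf x-y\operatorname{tr}\boldsymbol\Delta^2|\le p^{1/2-\epsilon_0},\quad\|\boldsymbol\Delta\mathbf x\|^2\le p^{1-\epsilon_0}.$$
A pair $(\mathbf x^+,\mathbf x^-)$ is typical if both points are and $|\mathbf x^{+\sf T}\mathbf x^-|\le p^{2/3}$. By the Chebyshev and Markov inequalities, all these conditions except $|a|\le A$ hold whp.

In either class, the law of $a(\mathbf x)$ converges in total variation to $\varpi=\mathcal N(0,1/3)$. Indeed, its characteristic function converges pointwise and is dominated by $(1+c\omega^2)^{-1}$.

Let $m_{a,y}$ be half the difference between the densities of $\mathcal N(a+t,1+2ys)$ and $\mathcal N(a-t,1-2ys)$. For $|a|\le A$, the mean value theorem gives
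$$|m_{a,y}(u)|\le C(t+s)\,e^{C|u|+Csu^2}\varphi(u).\tag{4}$$
By Cauchy–Schwarz, $\int_{|u|>W}|Fm_{a,y}|\le p^{-10}\|F\|_\varphi$ for every $F$.

**Lemma 1 (Law of the Distances).** *Let $\mathbf x'\sim\mathcal N(\mathbf 0,\mathbf C_{y'})$. The following hold uniformly over typical points and pairs.*

*(a) ${\rm P}(|u(\mathbf x,\mathbf x')|>z)\le p^{o(1)}e^{-z^2/2}$ for $0\le z\le W$.*

*(b) On $[-W,W]$, the densities $q_{y'}$ of $u(\mathbf x,\mathbf x')$ satisfy $q_\pm\le p^{o(1)}\varphi$ and*
$$q_+-q_-=2m_{a(\mathbf x),y}+O(p^{-1/2-c})\varphi.$$

*(c) On $[-W,W]^2$, the density of $(u(\mathbf x^+,\mathbf x'),u(\mathbf x^-,\mathbf x'))$ is $(1+O(p^{-c}))q_*$. Here $q_*$ is the Gaussian density with mean $(a(\mathbf x^+),a(\mathbf x^-))$, unit variances and correlation $1/3$.*

*The exponent $c$ depends only on $\epsilon_0$.*

*Proof.* We use the saddle-point method. Denote the one or two test points by $\mathbf x^j$, and write $\mathbf C=\mathbf C_{y'}$, $\omega=\sum_jw_j$ and $\mathbf v=\sum_jw_j\mathbf x^j$. The cumulant generating function of $\{u(\mathbf x^j,\mathbf x')\}_j$ is
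$$\Lambda(w)=\sum_jw_ja(\mathbf x^j)-\frac{\omega p}\kappa-\frac12\log\det\Big(\mathbf I-\frac{2\omega\mathbf C}\kappa\Big)+\frac2{\kappa^2}\mathbf v^{\sf T}\mathbf C\Big(\mathbf I-\frac{2\omega\mathbf C}\kappa\Big)^{-1}\mathbf v.$$
For complex $\|w\|\le2\log p$, this equals
$$\sum_jw_ja(\mathbf x^j)+y't\omega+\frac{\omega^2\operatorname{tr}\mathbf C^2+2\mathbf v^{\sf T}\mathbf C\mathbf v}{\kappa^2}+\frac{\frac43\omega^3\operatorname{tr}\mathbf C^3+4\omega\mathbf v^{\sf T}\mathbf C^2\mathbf v}{\kappa^3}+O(p^{-1+o(1)}).$$
Let $\Lambda_*$ be the cumulant generating function of $q_*$, taking $q_*$ to be the $\mathcal N(a,1)$ density in the one-point case. Typicality gives $\Lambda=\Lambda_*+O(p^{-c})$. For one point it gives, more precisely,
$$\Lambda=\Lambda_*+y'(tw+ysw^2)+\frac{2aw^2}\kappa+\frac{16pw^3}{3\kappa^3}+O(p^{-1/2-c}).$$
Chernoff's bound yields (a). The two fractions are $O(p^{-1/2+o(1)})$ and do not depend on $y'$, so
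$$e^{\Lambda}\big|_{y'=1}-e^{\Lambda}\big|_{y'=-1}=e^{\Lambda_*}\big[2\sinh(tw+ysw^2)+O(p^{-1/2-c})\big].\tag{5}$$

To obtain the density at $u$, apply Fourier inversion along $w=w_0+i\vartheta$, where $\nabla\Lambda_*(w_0)=u$. Here $\|w_0\|=O(W)$ and $|e^{\Lambda_*(w)-w\cdot u}|\le Cq_*(u)e^{-c\|\vartheta\|^2}$.

We check that the range $\|\vartheta\|>\log p$ is negligible. After exponential tilting by $w_0$, the vector $\mathbf x'$ is Gaussian, with mean of norm $O(W)$ and covariance between $\mathbf C/2$ and $2\mathbf C$. For $Y\sim\mathcal N(0,\lambda)$,
$$|\mathbb Ee^{i(h_2Y^2+h_1Y)}|=(1+4h_2^2\lambda^2)^{-1/4}\exp\Big(-\frac{h_1^2\lambda}{2(1+4h_2^2\lambda^2)}\Big).$$
At least half of the eigenvalues of $\mathbf C$ exceed $1/2$, and $\mathbf x^{j\sf T}\mathbf C\mathbf x^k=p\delta_{jk}+o(p)$. Diagonalizing the tilted covariance, with $\omega_1=\sum_j\vartheta_j$, we obtain
$$|e^{\Lambda(w)-\Lambda(w_0)}|\le(1+c\omega_1^2/p)^{-p/8}\exp\Big(-\frac{c\|\vartheta\|^2}{1+C\omega_1^2/p}\Big).$$
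Splitting at $\omega_1^2=p$ shows that the integral of this bound over $\|\vartheta\|>\log p$ is $O(e^{-c\log^2p})$.

On the remaining range, $\Lambda=\Lambda_*+O(p^{-c})$ gives (c) and the first part of (b). The second part follows from (5), because $e^{\Lambda_*}\sinh(tw+ysw^2)=\int e^{wu}m_{a,y}(u)\,{\rm d}u$. ∎

**Lemma 2 (Sufficient Condition).** *Suppose that, uniformly over typical $\mathbf x$, whp $f(\|\mathbf x-\mathbf x_i\|^2/p)=F(u(\mathbf x,\mathbf x_i))$ for all $i$. Suppose also that*
$$y\int Fm_{a,y}\ge p^{-1/2+c}\|F\|_\varphi>0\qquad(|a|\le A,\ y=\pm1).$$
*Then $\limsup\inf_\gamma R(f,\gamma)\le\varpi(|a|>A)$.*

*Proof.* Fix a typical $\mathbf x$ and write $u_i=u(\mathbf x,\mathbf x_i)$. Whp all $|u_i|\le W$. By Lemma 1, the sum $\sum_iy_iF(u_i)1_{|u_i|\le W}$ has mean $n\int Fm_{a,y}+O(\sqrt p\|F\|_\varphi)$ and variance at most $p^{1+o(1)}\|F\|_\varphi^2$. Its sign is therefore $y$ whp. For fixed $p$, $\frac n\gamma\boldsymbol\alpha\to\mathbf y$ as $\gamma\to0$. Take $\xi=b$ and $\gamma$ small enough. ∎

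For the lower bounds, let $f$ be any Borel kernel, extended by $f(0)$ to negative arguments. Put $F(u)=f(2+\kappa u/p)-\text{const}$, with the constant chosen so that $0$ is a median of $F(G)$. Fix a small $\eta>0$ and choose $L\ge0$ with
$${\rm P}(|F(G)|>L)\le p^{-1+\eta}\le{\rm P}(|F(G)|\ge L).$$
Let $\bar F$ be $F$ clipped to $[-L,L]$, and put $M(a,y)=\int\bar Fm_{a,y}$. The choice of $L$, and the fact that a mean and a median differ by at most one standard deviation, give
$$L^2\le p^{1-\eta}\|\bar F\|_\varphi^2,\qquad\|\bar F\|_\varphi^2\le2\operatorname{Var}\bar F(G).\tag{6}$$
We call the weights *flat* if, whp, a positive multiple of $\boldsymbol\alpha$ lies within distance $p^{-c}$ of $\mathbf y$.

**Lemma 3 (Two-Point Bound).** *Let $\eta$ be small enough in terms of $\epsilon_0$, and let the weights be flat. For fixed $N$, let $(I_j)_{j\le N}$ and $(J_j)_{j\le N}$ be two families of disjoint Borel subsets of $[-A,A]$, possibly depending on $p$. Suppose that on each $I_j\times J_j$,*
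$$M(a,+1)-M(a',-1)\le p^{-1/2-c}\|\bar F\|_\varphi.\tag{7}$$
*Then $R(f,\gamma)\ge\frac18\sum_j\min\{\varpi(I_j),\varpi(J_j)\}-o(1)$.*

*Proof.* Fix a typical pair such that $a=a(\mathbf x^+)$ and $a'=a(\mathbf x^-)$ satisfy (7). We first prove that, uniformly over such pairs,
$${\rm P}(g(\mathbf x^+)\le g(\mathbf x^-))\ge\tfrac14-o(1).\tag{8}$$
Put $B=\sqrt n\|\bar F\|_\varphi$ and $U_i=(u(\mathbf x^+,\mathbf x_i),u(\mathbf x^-,\mathbf x_i))$. Let $D(u,u')=F(u)-F(u')$, and define $\bar D$ likewise from $\bar F$. Then $g(\mathbf x^+)-g(\mathbf x^-)=\sum_i\alpha_iD(U_i)$.

*Step 1: coupling.* Independently for each $i$, couple $U_i$ maximally with $V_i\sim q_*$. By Lemma 1, every bounded $h\ge0$ satisfies
$$\mathbb E\big[(h(U_i)+h(V_i))1_{U_i\ne V_i}\big]\le p^{-c}\int_{[-W,W]^2}hq_*+p^{-10}\sup h.\tag{9}$$
Call a point of $\mathbb R^2$ *large* if $|F|>L$ at one of its coordinates. The marginals of $q_*$ are at most $p^{o(1)}\varphi$ on $[-W,W]$, so $V_i$ is large with probability at most $p^{-1+\eta+o(1)}$. For small $\eta$, (9) shows that whp no index with $U_i\ne V_i$ has $U_i$ or $V_i$ large. On this event,
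$$D(U_i)-D(V_i)=r_i\triangleq\bar D(U_i)-\bar D(V_i)\quad\text{for all }i.$$
By (6) and (9), $\sum_i\mathbb Er_i^2\le p^{-c}B^2$. Since $\sum_iy_i=0$, Lemma 1(a,b) gives
$$\mathbb E\sum_iy_ir_i=n[M(a,+1)-M(a',-1)]+O(p^{-c}B).$$
The $r_i$ are independent. Hence, by (7), whp $\sum_iy_ir_i\le p^{-c}B$ and $\|\mathbf r\|\le p^{-c}B$.

*Step 2: size of the noise.* Pair each index $i$ of label $+1$ with a distinct index $i'$ of label $-1$, and put $Z_i=D(V_i)-D(V_{i'})$. These $n/2$ variables are i.i.d. and symmetric. We claim that whp $\|\mathbf Z\|\ge p^{-o(1)}B$. This is trivial if $L=0$, so assume $L>0$.

Write $V_i=(v_1,v_2)$. Resample $v_1$ given $v_2$ to obtain $\tilde v_1$, and thereby a copy $\tilde Z_i$ of $Z_i$. Then
$$|\bar F(v_1)-\bar F(\tilde v_1)|\le2\min(|Z_i|,L)+2\min(|\tilde Z_i|,L).$$
The correlation of $v_1$ and $v_2$ is $1/3$, so expansion in Hermite polynomials gives $\mathbb E\operatorname{Var}(\bar F(v_1)\mid v_2)\ge\frac89\operatorname{Var}\bar F(v_1)$. Comparing densities on $[-W,W]$ and using (6), we get $\operatorname{Var}\bar F(v_1)\ge p^{-o(1)}\|\bar F\|_\varphi^2$.

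Thus $Y=\sum_i\min(Z_i^2,L^2)$ satisfies $\mathbb EY\ge p^{-o(1)}B^2\ge p^{\eta-o(1)}L^2$. Since $\operatorname{Var}Y\le L^2\mathbb EY$, Chebyshev's inequality proves the claim.

*Step 3: replacing $\boldsymbol\alpha$ by $\mathbf y$.* For $\eta<1/2$, whp no pair has both $V_i$ and $V_{i'}$ large. By Markov's inequality and Step 2, it follows that whp
$$\|\{D(V_i)\}_{i\le n}\|\le\|\mathbf Z\|+2\|\{\bar D(V_i)\}_{i\le n}\|\le p^{o(1)}\|\mathbf Z\|.$$
Now use flatness, Cauchy–Schwarz and Step 1. Whp, a positive multiple of $g(\mathbf x^+)-g(\mathbf x^-)$ is at most $\sum_iZ_i+\|\mathbf Z\|/10$.

*Step 4: random signs.* Condition on the $|Z_i|$. Then $\sum_iZ_i\le-\|\mathbf Z\|/10$ with probability at least $1/4$. Indeed, if $\max|Z_i|\ge\|\mathbf Z\|/10$, it suffices that the largest term and the sum of the others both be nonpositive. Otherwise the Berry–Esseen theorem bounds the probability below by ${\rm P}(G\le-0.1)-0.1>1/4$. This proves (8).

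Finally, fix any threshold $\xi$. Let $e_\pm(\mathbf x)$ be the probability, over the training set, that a point $\mathbf x$ of label $\pm1$ is misclassified. Whenever $g(\mathbf x^+)\le g(\mathbf x^-)$, one of the two points is misclassified. So (8) gives $e_+(\mathbf x^+)+e_-(\mathbf x^-)\ge1/4-o(1)$. Integrating over independent test points,
$$\varpi(J_j)\,\mathbb E[e_+1_{a\in I_j}]+\varpi(I_j)\,\mathbb E[e_-1_{a'\in J_j}]\ge\tfrac14\varpi(I_j)\varpi(J_j)-o(1).$$
The two expectations therefore sum to at least $\frac14\min\{\varpi(I_j),\varpi(J_j)\}-o(1)$. Sum over $j$ and divide by two. ∎

## Appendix B. Reduction to flat weights

Put $\psi_{\mathbf x}=(\|\mathbf x\|^2-p)/\sqrt p$, $\boldsymbol\psi=\{\psi_{\mathbf x_i}\}_i$ and $\varepsilon=S/(4p)$. For two points with labels $y,y'$, write $d=\|\mathbf x-\mathbf x'\|^2/p$ and $\omega=\mathbf x^{\sf T}\mathbf x'/\sqrt p$. Then
$$p(d-2)^2=4+\psi_{\mathbf x}^2+\psi_{\mathbf x'}^2+2\psi_{\mathbf x}\psi_{\mathbf x'}+4\varepsilon yy'+e(\mathbf x,\mathbf x'),\tag{10}$$
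where
$$e(\mathbf x,\mathbf x')=4(\omega^2-1-\varepsilon yy')-4(\psi_{\mathbf x}+\psi_{\mathbf x'})\omega.$$
Whp, $\|\mathbf X\|=O(\sqrt p)$, and all the $\psi$'s and $\omega$'s of distinct training and test points are at most $\log p$ in modulus. The next estimate is in the spirit of [4], [6].

**Lemma 4 (Quadratic Remainder).** *Under Assumption 1, whp $\|\{e(\mathbf x_i,\mathbf x_j)1_{i\ne j}\}_{i,j}\|\le p^{1/2+o(1)}$. For a test point $\mathbf x$ and any $\boldsymbol\alpha$ depending on the training set only, whp $|\sum_i\alpha_ie(\mathbf x,\mathbf x_i)|\le p^{o(1)}\|\boldsymbol\alpha\|$.*

*Proof.* Let $\boldsymbol\Sigma$ be the second moment matrix of $\{e(\mathbf x,\mathbf x_i)\}_i$ given $\mathbf X$. We bound three contributions to it.

- The conditional mean of $\omega_i^2-1-\varepsilon yy_i$ is $\mathbf x_i^{\sf T}\mathbf C_y\mathbf x_i/p-1-\varepsilon yy_i$. Its second moment is $O(1/p)$, because $T=O(\sqrt p)$.
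- The conditional covariance of $\{\omega_i^2\}_i$ is twice the entrywise square of $\mathbf X^{\sf T}\mathbf C_y\mathbf X/p$. Its norm is at most $8\|\mathbf X\|^4/p^2$.
- The conditional second moment matrix of $\{(\psi_{\mathbf x}+\psi_i)\omega_i\}_i$ has norm at most $C(1+\max_i\psi_i^2)\|\mathbf X\|^2/p$.

Thus $\mathbb E\|\boldsymbol\Sigma\|\le p^{o(1)}$, and Markov's inequality gives the second claim.

By the decoupling inequality for Banach-valued U-statistics [16], the expected norm in the first claim is at most $C\,\mathbb E\|\{e(\mathbf x_i',\mathbf x_j)1_{i\ne j}\}\|$, with $\mathbf X'$ an independent copy of $\mathbf X$. These entries have bounded moments of every order, so restoring the diagonal costs $p^{o(1)}$. Given $\mathbf X$, the rows within each class are i.i.d. Rudelson's inequality [17, Thm. 5.48] bounds the expected squared norm of such a block by $C(n\|\boldsymbol\Sigma\|+\log n\;\mathbb E\max\|\text{row}\|^2)$. This has expectation at most $p^{1+o(1)}$. ∎

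**Lemma 5 (Dichotomy).** *Let Assumptions 1 and 2 hold, with arbitrary $f\in\mathcal M_p$ and $\gamma>0$ depending on $p$. Every subsequence has a further subsequence along which either the weights are flat or $\liminf R(f,\gamma)\ge1/8$.*

*Proof.* By Schoenberg's theorem for $\mathbb R^p$ [13], $f(d)=\int h(\lambda d)\nu({\rm d}\lambda)$ for a finite measure $\nu$ on $[0,\infty)$, where
$$h(w)=\Gamma(p/2)(2/r)^{p/2-1}J_{p/2-1}(r),\qquad r=\sqrt{2pw}.$$
The product formula for Bessel functions [18] gives $h(w)=\prod_k(1-w/w_k)$ with $\sum_k1/w_k=1$. The first positive zero of $J_{p/2-1}$ exceeds $p/2-1$, so $w_1\ge p/9$ for large $p$.

We draw two consequences. First, $0\le h(w)\le e^{-w}$ for $w\le w_1$, while $|J_{p/2-1}|\le1$ and Stirling's formula give $|h(w)|\le e^{-cp}$ for $w>w_1$. Second, $h(w)=e^{-w}(1+o(1))$ uniformly for complex $|w|\le4\log^2p$. By Cauchy's estimates,
$$h^{(j)}(w)=(-1)^je^{-w}(1+o(1))\qquad(j\le3,\ 0\le w\le3\log^2p).$$

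Let $f_0$ be the part of $f$ coming from $\lambda\le\log^2p$, and set
$$k_1=-f_0'(2),\qquad k_2=f_0''(2),\qquad z=n/\gamma+f(0)-f_0(2)-2k_1.$$
For $w\le3\log^2p$ we have $1-h(w)+wh'(w)=\int_0^wvh''(v)\,{\rm d}v\ge cw^2e^{-w}$. Hence
$$z\ge n/\gamma+\nu(\lambda>\log^2p)+ck_2,\qquad0\le k_2\le2k_1\log^2p.$$
For $|d-2|\le4\log p/\sqrt p$, Taylor's formula yields
$$f(d)=f_0(2)-k_1(d-2)+\tfrac12k_2(d-2)^2+O\big(k_2p^{-3/2+o(1)}+ze^{-\log^2p}\big).\tag{11}$$

*Case 1: $k_1\le zp^{-3}$.* Whp, every entry of $\mathbf K+\frac n\gamma\mathbf I-f_0(2)\mathbf 1\mathbf 1^{\sf T}-z\mathbf I$ is $O(zp^{-3})$. Thus $\|z\boldsymbol\alpha-\mathbf y\|=O(p^{-3/2})$, and the weights are flat.

*Case 2: $k_1>zp^{-3}$.* Put $\mu=\min(k_1,z)$. Then $k_2\le p^{o(1)}\mu$, and the remainder in (11) is $O(\mu p^{-3/2+o(1)})$. Let $\boldsymbol\Gamma=\mathbf P\mathbf X^{\sf T}\mathbf X\mathbf P/p$. By (10), (11) and Lemma 4, whp the system (1) takes the form
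$$z\boldsymbol\alpha+2k_1\boldsymbol\Gamma\boldsymbol\alpha+\mathbf E\boldsymbol\alpha=\mathbf v,\qquad\|\mathbf E\|=o(z),\quad\mathbf v\in\mathcal V\triangleq\operatorname{span}(\mathbf y,\mathbf P\boldsymbol\psi).\tag{12}$$

Independent sign changes of the $\mathbf x_i$ preserve their law and leave $\mathcal V$ fixed. For members $\mathbf v',\mathbf v''$ of an orthonormal basis of $\mathcal V$, the sum $\sum_{i\ne j}v_i'v_j''\mathbf x_i^{\sf T}\mathbf x_j$ whp has second moment at most $2p\log^2p$ over these signs. Since $\|\mathbf x_i\|^2\sim p$ uniformly, the compression of $\boldsymbol\Gamma$ to $\mathcal V$ is $\mathbf I+o(1)$ whp. So $\|\mathbf v\|\le2\|\boldsymbol\Gamma\mathbf v\|$.

Applying $\boldsymbol\Gamma$, whose norm is $O(1)$, to (12) gives $\|\mathbf v\|\le C(z+k_1)\|\boldsymbol\Gamma\boldsymbol\alpha\|+o(z)\|\boldsymbol\alpha\|$. Inserting this in (12), we get $z\|\boldsymbol\alpha\|\le C(z+k_1)\|\boldsymbol\Gamma\boldsymbol\alpha\|$. Therefore $\mathbf w=2k_1\mathbf X\boldsymbol\alpha/p$ satisfies
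$$\|\mathbf w\|\ge c\mu\|\boldsymbol\alpha\|/\sqrt p>0.$$
By (10), (11), Lemma 4 and $\varepsilon\le p^{-c}$, whp
$$g(\mathbf x^+)-g(\mathbf x^-)=\mathbf w^{\sf T}(\mathbf x^+-\mathbf x^-)+\frac{k_2}p(\psi_{\mathbf x^+}-\psi_{\mathbf x^-})\boldsymbol\psi^{\sf T}\boldsymbol\alpha+O(p^{-c}\|\mathbf w\|).$$

Given $\mathbf X$, the first term is $\mathcal N(0,2\|\mathbf w\|^2)$, so whp it dominates the remainder. The second term is nonpositive with probability at least $1/2-o(1)$, because $\psi_{\mathbf x^+}-\psi_{\mathbf x^-}$ is independent of $\mathbf X$ and converges in law to $\mathcal N(0,4)$. Negating both test points reverses the first term and preserves the second. Hence $g(\mathbf x^+)\le g(\mathbf x^-)$ with probability at least $1/4-o(1)$, and $R\ge1/8-o(1)$. ∎

## Appendix C. Proof of Theorem 1

Put $\ell=\sqrt{2\log p}$ and
$$\chi_r(\zeta)=\max_{0\le w\le r}(2\zeta w-w^2/2)-\zeta^2.$$
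The function $\chi_1$ equals $\zeta^2$ on $[0,\frac12]$ and $\frac12-(1-\zeta)^2$ on $[\frac12,1]$. It is increasing, and $\chi_1(\zeta_\beta)=\beta$. For every $\theta$,
$$\int e^{-\theta u}m_{a,y}(u)\,{\rm d}u=e^{\theta^2/2-\theta a}\sinh(ys\theta^2-t\theta).\tag{13}$$
For $\theta=\zeta\ell$ and $z=(r+o(1))\ell$, Laplace's method and (2) give
$$\|e^{-\theta u}1_{u\ge-z}\|_\varphi=p^{\zeta^2+\chi_r(\zeta)+o(1)},\qquad\frac{s\theta}t\sim\frac{\zeta\rho\sqrt{\log p}}{\sqrt3}.\tag{14}$$

**Part (i).** Choose $\zeta<\zeta_\beta$ such that $\theta=\zeta\ell$ satisfies $\liminf s\theta/t>1$. Then choose $r>1$ with $\chi_r(\zeta)<\beta$. Take $f(d)=e^{-\theta p(d-2)/\kappa}$, a multiple of a Gaussian kernel, and $F(u)=e^{-\theta u}1_{u\ge-r\ell}$.

By Lemma 1(a), whp no training point has $u<-r\ell$. By (4), the cutoff changes (13) by at most $tp^{\zeta^2-(r-\zeta)^2+o(1)}$. Therefore
$$y\int Fm_{a,y}\ge p^{\beta-1/2+\zeta^2-o(1)}\ge p^{-1/2+c}\|F\|_\varphi.$$
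Apply Lemma 2 and let $A\to\infty$.

**Part (ii).** Take any sequence of kernels in $\mathcal M_\infty$ and any penalties. By Lemma 5 we may assume flat weights. We may also assume that $f$ is nonconstant, since otherwise $R=1/2$. Choose $\zeta\in(\zeta_\beta,1)$ such that $\theta_1=\zeta\ell$ satisfies $\limsup s\theta_1/t<1$. Choose $\eta<1/2-\beta$, as small as Lemma 3 requires, such that $r=\sqrt{1-\eta}$ satisfies $r>\zeta$ and $\chi_r(\zeta)>\beta$.

For $u\ge-2p/\kappa$ we have $F(u)=\int(e^{-\theta u}-1)\nu({\rm d}\theta)$ with a finite measure $\nu$. This function is strictly decreasing and convex, and it vanishes at $0$. Hence $\bar F(u)=F(\bar u)$, where $\bar u$ is $u$ clipped to an interval $[-z,z']$ with $F(-z)=L$ and $z\le z'\le\infty$. The definition of $L$ gives $z=(r+o(1))\ell$. Since $\int m_{a,y}=0$,
$$M(a,y)=\iint e^{-\theta\bar u}m_{a,y}(u)\,{\rm d}u\,\nu({\rm d}\theta).$$
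We verify (7) whenever $a'-a$ exceeds a fixed positive number, splitting the integral at $\theta_1$.

*The range $\theta\le\theta_1$.* We have $|e^{-\theta\bar u}-e^{-\theta u}|\le\theta(|u|-z)_+e^{\theta|u|}$ and $\theta<z$. By (4), removing the clipping changes the inner integral by at most
$$tp^{o(1)}\theta e^{\theta z}\varphi(z)\le tp^{-1+\eta+o(1)}(e^{\theta z}-1),$$
where we used $xe^x\le(1+x)(e^x-1)$. After integration in $\nu$, this is at most $tp^{-1+\eta+o(1)}L$. By (6), that is at most $p^{-1/2-c}\|\bar F\|_\varphi$.

Without clipping, (13) shows that each $\theta>0$ contributes
$$e^{\theta^2/2}\big[e^{-\theta a'}\sinh(t\theta+s\theta^2)-e^{-\theta a}\sinh(t\theta-s\theta^2)\big]$$
to the left side of (7). This is nonpositive for large $p$, because, uniformly in $\theta\le\theta_1$,
$$\log\frac{\sinh(t\theta+s\theta^2)}{\sinh(t\theta-s\theta^2)}\le2s\theta^2\coth(ct\theta)\le C\theta\frac st=o(\theta).$$

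*The range $\theta>\theta_1$.* Suppose this range has positive mass. Put $F_1(u)=\int_{\theta>\theta_1}e^{-\theta\bar u}\nu({\rm d}\theta)$ and $e_1(u)=e^{-\theta_1\bar u}$, and take expectations at $u=G$. Both $F_1/e_1$ and $e_1$ are nonincreasing. Chebyshev's association inequality, under the measure proportional to $e_1\varphi$, gives
$$\mathbb E[F_1e_1]\,\mathbb Ee_1\ge\mathbb EF_1\,\mathbb Ee_1^2.$$
By Cauchy–Schwarz, (14) and $\mathbb Ee_1\le1+p^{\zeta^2}$,
$$\frac{\|F_1\|_\varphi}{\mathbb EF_1}\ge\frac{\|e_1\|_\varphi}{\mathbb Ee_1}\ge p^{\chi_r(\zeta)-o(1)}.$$
In particular, $\|F_1\|_\varphi^2\le2\operatorname{Var}F_1$. The functions $F_1$ and $\bar F-F_1$ are nonincreasing, hence nonnegatively correlated, so $\operatorname{Var}F_1\le\|\bar F\|_\varphi^2$. By (4) and $\chi_r(\zeta)>\beta$,
$$\Big|\int F_1m_{a,y}\Big|\le tp^{o(1)}\mathbb EF_1+p^{-10}\|F_1\|_\varphi\le p^{-1/2-c}\|\bar F\|_\varphi.$$
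This proves (7).

Split $[-A,A]$ into $N$ consecutive intervals of equal $\varpi$-mass, and pair the $j$-th with the $(j+2)$-th. Lemma 3 gives $\liminf R\ge\frac18(1-2/N)\varpi([-A,A])$. Let $N,A\to\infty$. ∎

For the claim at the end of Section IV-A, we have $t=0$ and $s\asymp p^{-2\delta}$, and (3) holds. With $F(u)=e^{-u}$, (13) gives $y\int Fm_{a,y}=e^{1/2-a}\sinh s$. Since $\delta<1/4$, Lemma 2 applies for every $A$.

## Appendix D. Proof of Theorem 2

Write $\|\cdot\|_\infty$ for the supremum on $[-A,A]$, and $|\mathcal E|$ for the Lebesgue measure of a set $\mathcal E$. We use three classical inequalities for a nonzero real polynomial $P$ of degree at most $k$ [19, Ch. 5].

- Markov: $\|P'\|_\infty\le k^2\|P\|_\infty$.
- Remez: $\|P\|_\infty\le(8A/|\mathcal E|)^k\sup_{\mathcal E}|P|$ for measurable $\mathcal E\subset[-A,A]$.
- Logarithmic derivative: $|\{a:|P(a)|\le\lambda|P'(a)|\}|\le C_0k\lambda$ for $\lambda>0$, with $C_0$ absolute.

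Let $F_k$ be a polynomial of degree at most $k\le\log p$, and put $Q(a)=\mathbb EF_k(a+G)$. On polynomials, changing the mean by $\mu$ and the variance by $2v$ acts as $e^{\mu\partial+v\partial^2}$. Hence $\int F_km_{a,y}=\sinh(t\partial+ys\partial^2)Q(a)$. For $j\ge3$, Markov's inequality and $s=O(t)$ give $\|(t\partial+ys\partial^2)^jQ\|_\infty\le(Ctk^4)^j\|Q''\|_\infty$. Thus, for large $p$ and $|a|\le A$,
$$\Big|\int F_km_{a,y}-tQ'(a)-ysQ''(a)\Big|\le t^2\|Q''\|_\infty.\tag{15}$$
Below, $H_j$ is the monic Hermite polynomial, so $\|H_j\|_\varphi^2=j!$.

**Upper bound.** Suppose $\rho\log p/\log\log p\to\infty$. Take $k=\lfloor\beta\log p/\log\log p\rfloor$ and $F(u)=H_k(u+2A)$, so that $Q(a)=(a+2A)^k$. The identity $H_k(u+2A)=\sum_j\binom kj(2A)^{k-j}H_j(u)$ gives
$$\|F\|_\varphi\le(2A+\sqrt k)^k=p^{\beta/2+o(1)}.$$
On $[-A,A]$ we have $Q''\ge1$, $|Q'|\le3AQ''/(k-1)$ and $\|Q''\|_\infty\le3^kQ''$. Since $ks/t\to\infty$ and $3^k=p^{o(1)}$, (15) yields
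$$y\int Fm_{a,y}\ge t/k\ge p^{-1/2+\beta/3}\|F\|_\varphi.$$

It remains to realize $F$ by a Mercer kernel. Choose a smooth $f_1$ supported in $[1,3]$ with $f_1(2+\kappa u/p)=F(u)$ for $|u|\le W$. The function $\Phi_1(\mathbf x)=f_1(\|\mathbf x\|^2/p)$ has a real, rapidly decreasing Fourier transform.

Let $\Phi_0=\int_0^1 1_{B_r}*1_{B_r}\,{\rm d}r$, where $B_r$ is the centered ball of radius $r$. This function is continuous, radial and supported in $B_2$. Its Fourier transform is $\int_0^1|\widehat{1_{B_r}}(\boldsymbol\omega)|^2{\rm d}r$. Restricting to $r\le(1+\|\boldsymbol\omega\|)^{-1}$ bounds it below by a $p$-dependent positive multiple of $(1+\|\boldsymbol\omega\|)^{-2p-1}$.

Adding a large multiple of $\Phi_0$ to $\Phi_1$ therefore makes the Fourier transform nonnegative, without changing the values at $|u|\le W$. The resulting kernel is in $\mathcal M_p$. Lemma 2 gives $\limsup R^*(\mathcal M_p)\le\varpi(|a|>A)$ for every $A$.

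**Lower bounds.** Take any sequence of kernels in $\mathcal M_p$ and any penalties. By Lemma 5 we may assume flat weights.

The weights are also flat for a fixed $f$ as in the theorem with $\gamma=O(1)$. Indeed, $f(d)=f(2)+f'(2)(d-2)+O((d-2)^2)$ near $2$ gives $\|\mathbf{PKP}\|=O(\log^2p)$ whp. Hence $\|\frac n\gamma\boldsymbol\alpha-\mathbf y\|\le p^{-1/2+o(1)}$.

Let $k=\lceil3\log p/\log\log p\rceil$, and let $F_k$ be the Hermite expansion of $\bar F$ up to degree $k$. For $Y\sim\mathcal N(\mu,1+2v)$, $\mathbb EH_j(Y)/j!$ is the coefficient of $w^j$ in $e^{\mu w+vw^2}$. Cauchy's estimate on $|w|=\sqrt{jk}$ gives
$$|\mathbb EH_j(Y)|/\sqrt{j!}\le\big(e^{|\mu|+|v|k}/\sqrt k\big)^j\qquad(j\ge k).$$
We apply this with $\mu=a\pm t$ and $|v|=s$. Since $m_{a,y}/\varphi\in L^2(\varphi)$, we may sum termwise over $j>k$, which gives
$$\Big|M(a,y)-\int F_km_{a,y}\Big|\le p^{-3/2+o(1)}\|\bar F\|_\varphi.$$

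If $Q''\equiv0$, then (7) holds on all of $[-A,A]^2$, and Lemma 3 applies directly. Otherwise put $\lambda=s/t+k^{-2}$ and
$$\mathcal E_0=\{a\in[-A,A]:|Q''(a)|\le k^2t\|Q''\|_\infty\}.$$
By Remez's inequality, $|\mathcal E_0|\le8A(k^2t)^{1/k}\to0$. Outside $\mathcal E_0$, (15) gives
$$|M(a,y)-tQ'(a)|\le t\lambda|Q''(a)|+p^{-1}\|\bar F\|_\varphi.$$
For any level $v$, the set $\mathcal E(v)=\mathcal E_0\cup\{|Q'-v|\le\lambda|Q''|\}$ has measure at most $C_0k\lambda+o(1)$. Moreover, (7) holds whenever
$$a,a'\in[-A,A]\setminus\mathcal E(v),\qquad Q'(a)<v<Q'(a').$$

Suppose first that $k\rho\to0$, so that $k\lambda\to0$. Since $Q'$ is nonconstant, there are levels $v_1<\dots<v_{N-1}$ that cut $[-A,A]$, according to the value of $Q'$, into $N$ sets of equal $\varpi$-mass. Remove $\bigcup_j\mathcal E(v_j)$, whose measure is $o(1)$, and pair each set with the next. Lemma 3 gives $\liminf R\ge\frac18(1-1/N)\varpi([-A,A])$. Letting $N,A\to\infty$ proves both bounds by $1/8$.

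Suppose finally that $k\rho$ does not tend to infinity. Pass to a subsequence on which $k\lambda$ is bounded, and fix $A>2+C_0\sup k\lambda$. Let $v$ be the median of $Q'$ under Lebesgue measure on $[-A,A]$. After removing $\mathcal E(v)$, the sets $\{Q'<v\}$ and $\{Q'>v\}$ each have measure at least $1$. Their $\varpi$-masses are thus bounded away from zero, and Lemma 3 gives $\liminf R>0$ along this subsequence. Applying this to nearly optimal kernels and penalties shows that $R^*(\mathcal M_p)\not\to0$. ∎

## Appendix E. Proof of Theorem 3

Multiplying $f$ by $p/2$ and $\gamma$ by $2/p$ leaves $g$ unchanged. The kernel becomes $p(d-2)^2+\frac p2(d-2)^3$, which vanishes at $d=0$. In terms of the original $\gamma$, the ridge becomes $z=pn/(2\gamma)$. The hypotheses read
$$z\ge cp^{1/2+\delta},\qquad\varepsilon n/z\to\infty.$$
Off the diagonal, the cubic term is whp $O(p^{-1/2}\log^3p)$. By (10) and Lemma 4, whp
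$$\mathbf K=\{4+\psi_i^2+\psi_j^2\}_{i,j}+2\boldsymbol\psi\boldsymbol\psi^{\sf T}+4\varepsilon\mathbf y\mathbf y^{\sf T}+\mathbf E,\qquad\|\mathbf E\|\le p^{1/2+o(1)}\le z/2.$$
Put $\tilde{\boldsymbol\psi}=\mathbf P\boldsymbol\psi$ and $\mathbf B=z\mathbf I+2\tilde{\boldsymbol\psi}\tilde{\boldsymbol\psi}^{\sf T}+\mathbf{PEP}\succeq\frac z2\mathbf I$. The system is $(\mathbf B+4\varepsilon\mathbf y\mathbf y^{\sf T})\boldsymbol\alpha=\mathbf y$. By the Sherman–Morrison formula, its unique solution is a positive multiple of $\boldsymbol\alpha_0=\mathbf B^{-1}\mathbf y$.

The $\psi_i$ are independent, with means $y_iT/(2\sqrt p)=O(1)$, variances in $[1,8]$ and bounded fourth moments. So whp both $\tilde{\boldsymbol\psi}$ and its component orthogonal to $\mathbf y$ have squared norm of order $n$. Consequently, the component $\mathbf v$ of $\mathbf y$ orthogonal to $\tilde{\boldsymbol\psi}$ satisfies $\|\mathbf v\|^2\ge cn$. We obtain
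$$\|\boldsymbol\alpha_0\|\le\frac{2\sqrt n}z,\qquad\mathbf y^{\sf T}\boldsymbol\alpha_0\ge\frac{(\mathbf y^{\sf T}\mathbf v)^2}{\mathbf v^{\sf T}\mathbf B\mathbf v}\ge\frac{cn}z,$$
$$|\boldsymbol\psi^{\sf T}\boldsymbol\alpha_0|=\frac{\|\mathbf y-(z\mathbf I+\mathbf{PEP})\boldsymbol\alpha_0\|}{2\|\tilde{\boldsymbol\psi}\|}=O(1).$$

Equation (1) gives $b=-\mathbf 1^{\sf T}\mathbf K\boldsymbol\alpha/n$. For a test point with label $y$, (10) and Lemma 4 then give, whp,
$$g(\mathbf x)=4\varepsilon y\,\mathbf y^{\sf T}\boldsymbol\alpha+2\big(\psi_{\mathbf x}-\mathbf 1^{\sf T}\boldsymbol\psi/n\big)\boldsymbol\psi^{\sf T}\boldsymbol\alpha+O(p^{o(1)}\|\boldsymbol\alpha\|).$$
Replacing $\boldsymbol\alpha$ by $\boldsymbol\alpha_0$ does not change the sign. The first term then has sign $y$ and modulus at least $c\varepsilon n/z\to\infty$. The second is bounded in probability, and the third tends to zero. Hence $\operatorname{sign}g(\mathbf x)=y$ whp. ∎
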